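\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\bs{\mathcal{S}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\one{\mathbf{1}}
\def\E{\operatorname{E}}
\def\pto{\stackrel{p}{\rightarrow}}
\def\dto{\stackrel{d}{\rightarrow}}

\begin{document}

\begin{center}
{\large\bf A Least Squares Proof of the Sample Empirical Likelihood\\ Ratio Theorem for Causal Inference}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule

{\small
\begin{quotation}
\noindent Confidence intervals for an average treatment effect can be obtained by inverting a sample empirical likelihood ratio. Huang, Wu and Zeng proposed two such ratios and showed that each has a scaled chi-squared limit when the propensity score model is correct. In this paper, we give one short proof for both. It evaluates the likelihood along a single line of least squares weights, and uses the inequality $\log k\le k-1$ to show that other weights do no better in the limit. No Lagrange multipliers, score equations or preliminary consistency theorem for the estimator are needed. Existence and asymptotic normality of the estimators follow from the same argument. The scaling constant, originally defined as an eigenvalue, is identified as a ratio of two variances.

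\medskip
\noindent KEYWORDS \ Average treatment effect; calibration; empirical likelihood ratio; least squares; propensity score; scaled chi-squared distribution.
\end{quotation}
}

\hrule

\section{Introduction}

Treated and untreated subjects in an observational study usually differ in their covariates, and the two groups must be reweighted before their outcomes are compared. The propensity score (Rosenbaum and Rubin, 1983) supplies one set of weights. Empirical likelihood (Owen, 1988) adjusts them so that chosen functions of the covariates are balanced exactly, and it provides a likelihood ratio for the average treatment effect (ATE).

Huang, Wu and Zeng (2024a), hereafter HWZ, developed two procedures of this kind under the name sample empirical likelihood (SEL). Their main theorem states that minus twice the log SEL ratio at the true ATE converges in distribution to $\delta\chi^2_1$ for a specified constant $\delta$. It is their Theorem 3 for the first procedure and their Theorem 6 for the second. The proof, written out for the first procedure, has four stages. It bounds the Lagrange multipliers, proves root-$n$ consistency, linearizes two systems of score equations of dimensions eight and seven, and expands the likelihood to second order at both solutions. Existence of the solutions and the root-$n$ rate of the profiled nuisance parameter are taken as given.

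In this paper, we replace these stages by an upper and a lower bound. Regressing the outcome on the calibration variables gives a residual vector, and moving the least squares calibration weights in that direction traces a line. The points of the line satisfy the calibration constraints, which gives one bound on the optimum. Substituting the same points into an elementary inequality gives the other. That inequality holds for all weights, so it also localizes the optimizers. We obtain Theorems 3 and 6 of HWZ with their constants, together with the normal limits in their Theorems 2 and 5. No result of HWZ and no theorem on empirical likelihood is used.

Section 2 describes the setting and writes the two procedures in a common form. Section 3 reviews related arguments and states the results, and Section 4 contains some remarks. The regularity conditions and all proofs are in the Appendix.

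\section{Causal Inference and Sample Empirical Likelihood}

Let $(x_j,T_j,Y_{1j},Y_{0j})$, $j=1,\dots,n$, be independent and identically distributed. Here $x_j$ is a covariate vector, $T_j\in\{0,1\}$ is the treatment, and only the outcome $Y_j=Y_{T_jj}$ is observed. The index $i\in\{0,1\}$ always denotes a treatment group, and $\bs_i=\{j:T_j=i\}$ has size $n_i$. Put $\mu_i^0=\E(Y_{ij})$. The ATE is $\theta^0=\mu_1^0-\mu_0^0$. As in HWZ, we make two assumptions.
\begin{description}
\item[A1.] {\em Ignorability.} $(Y_{1j},Y_{0j})$ and $T_j$ are independent given $x_j$.
\item[A2.] {\em Correct propensity score model.} $\tau_j=P(T_j=1\mid x_j)=\operatorname{expit}(\tilde x_j^\top\alpha^0)$, where $\tilde x_j=(1,x_j^\top)^\top$.
\end{description}
Write $\pi_{1j}=\tau_j$, $\pi_{0j}=1-\tau_j$ and $w_{ij}=I(T_j=i)/\pi_{ij}$. Replacing $\alpha^0$ by its maximum likelihood estimator $\hat\alpha$ gives $\hat\pi_{ij}$ and $\hat w_{ij}$. Let $\hat m_{ij}=m_i(x_j;\hat\beta_i)$ be the fitted values from working outcome models, which may be misspecified. The calibration variables of the two procedures are
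\[
\hat z_{ij}=(\hat\pi_{ij},\hat m_{ij})^\top\ \ \text{(SEL1)},\qquad \hat z_{ij}=\hat m_{ij}\ \ \text{(SEL2)},
\]
and $\hat v_{ij}=\hat z_{ij}-n^{-1}\sum_{k=1}^n\hat z_{ik}$ are their centred versions.

Both procedures maximize $\ell(q)=\sum_j\log q_j$ over positive weights satisfying
\begin{equation}\label{cal}
\sum_{j\in\bs_i}q_j=1,\qquad \sum_{j}q_j\hat w_{ij}\hat v_{ij}=0\qquad(i=0,1).
\end{equation}
Define
\[
\mu_i(q)=\frac{\sum_jq_j\hat w_{ij}Y_j}{\sum_jq_j\hat w_{ij}},\qquad \theta(q)=\mu_1(q)-\mu_0(q).
\]
If $\hat q$ is the maximizer, the estimators are $\hat\mu_1=\mu_1(\hat q)$ and $\hat\theta=\theta(\hat q)$, and the log SEL ratio is
\[
r(\theta)=\max\{\ell(q): q\text{ satisfies (\ref{cal})},\ \theta(q)=\theta\}-\ell(\hat q).
\]
HWZ impose $\mu_1(q)=\mu_1$ and $\mu_0(q)=\mu_1-\theta$ and then maximize over $\mu_1$, which is the same as imposing $\theta(q)=\theta$.

SEL1 is originally defined through probabilities $p_j$ on each $\bs_i$ with $\sum_{\bs_i}p_j\hat v_{ij}=0$ and means $\sum_{\bs_i}p_jY_j$. As in Han and Wang (2013) and HWZ, put $q_j=p_j\hat\pi_{ij}/\bar\pi_i$ for $j\in\bs_i$, where $\bar\pi_i=n^{-1}\sum_{k=1}^n\hat\pi_{ik}$. The constraint on $\hat\pi_{ij}$ says exactly that $\sum_{\bs_i}q_j=\sum_{\bs_i}p_j$. The substitution therefore maps the feasible $p$ onto the solutions of (\ref{cal}), preserves the means, and changes the log likelihood by a constant.

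\section{SEL as a Least Squares Problem}

\subsection{Empirical Likelihood and Least Squares}

The classical analysis of empirical likelihood (Owen, 1990; Qin and Lawless, 1994) is built on the Lagrange multiplier. HWZ follow this route, as do Huang, Wu and Zeng (2024b) for pseudo-empirical likelihood. Hjort, McKeague and Van Keilegom (2009) allowed for plug-in estimators by approximating the dual objective with a quadratic. Their theorem concerns a fixed parameter value and assumes feasibility. To apply it to $r(\theta)$, one must still prove feasibility, uniformity in $(\mu_1,\theta)$ and localization of both maximizers.

That calibration is close to least squares is an old idea; see Owen (1991) on Euclidean likelihood and Deville and S\"arndal (1992) on regression estimators. Lam and Zhou (2017) and Duchi, Glynn and Namkoong (2021) studied empirical likelihood through the values attainable by reweighting. The argument closest to ours is that of Namkoong (2026), who also avoids multipliers. He uses least squares weights to find the cost of reaching every nearby mean vector, and then minimizes over the null set with a crossing argument. His theorem has no calibration constraints, and it requires the sample covariance of the estimating functions to estimate their asymptotic covariance, which generally fails here. Least squares weights and a crossing step appear in our proof too. Our simplification is that one line of weights gives both bounds, for both the global and the restricted problem, so the likelihood surface never has to be approximated.

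For $h\in(-1,\infty)^n$, define
\[
\Phi(h)=2\sum_j\{h_j-\log(1+h_j)\}.
\]
Let $\cH$ be the convex set of such $h$ with $\sum_j(1+h_j)\hat w_{ij}\hat v_{ij}=0$ for $i=0,1$. Let $\one$ be the vector of ones, and write $\mu_i[h]=\mu_i(\one+h)$ and $\theta[h]=\theta(\one+h)$. The first lemma removes the normalization constraints. It is a form of the multinomial--Poisson transformation (Baker, 1994).

\begin{lemma}\label{scale}
Suppose that $n_1,n_0>0$. Each minimum below is attained when its feasible set is nonempty, and then
\[
-2r(\theta)=\min_{h\in\cH,\ \theta[h]=\theta}\Phi(h)-\min_{h\in\cH}\Phi(h).
\]
If $\hat h$ attains the second minimum, then $\hat\mu_1=\mu_1[\hat h]$ and $\hat\theta=\theta[\hat h]$.
\end{lemma}

The second lemma collects what we need about the logarithm. Part (b) is the Fenchel--Young inequality behind the usual duality for empirical likelihood. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

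\begin{lemma}\label{ineq}
If $h\in(-1,\infty)^n$ and $\|u\|_\infty\le1/2$, then
\begin{itemize}
\item[(a)] $\bigl|\Phi(u)-\|u\|^2\bigr|\le2\|u\|_\infty\|u\|^2$;
\item[(b)] $\Phi(h)\ge2h^\top u-\Phi(-u)$;
\item[(c)] $\|h\|\le\Phi(h)+1/2$.
\end{itemize}
\end{lemma}

\subsection{Maximum SEL Estimator of the ATE}

From now on we assume A1, A2 and the regularity conditions of Section 5.1. The estimating functions of HWZ at the true parameter are
\[
g_{ij}=\hat w_{ij}\begin{pmatrix}\hat v_{ij}\\ Y_{ij}-\mu_i^0\end{pmatrix},\qquad g_j=\begin{pmatrix}g_{1j}\\ g_{0j}\end{pmatrix}.
\]
Put $U_n=n^{-1/2}\sum_jg_j$ and $W_n=n^{-1}\sum_jg_jg_j^\top$. The data enter our argument only through the following facts about inverse probability weighted sums.

\begin{lemma}\label{mom}
There are matrices $W=\operatorname{diag}(W_1,W_0)$ and $\Omega$ such that
\begin{itemize}
\item[(a)] $\max_j\hat w_{ij}=O_p(1)$ and $n^{-1}\sum_j\hat w_{ij}\pto1$;
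\item[(b)] $\max_j\|g_j\|=o_p(n^{1/2})$ and $W_n\pto W$;
\item[(c)] $U_n\dto N(0,\Omega)$.
\end{itemize}
\end{lemma}

HWZ express their limits through two matrices. Let $\Gamma=(0,\dots,0,1)^\top$ have the length of $g_{ij}$, put
\[
A=\begin{pmatrix}W&A_{12}\\ A_{12}^\top&0\end{pmatrix},\qquad A_{12}=\begin{pmatrix}\Gamma&0\\ \Gamma&-\Gamma\end{pmatrix},
\]
and let $B$ be $A$ without its last row and column. (For SEL2 they call these matrices $E$ and $F$.) Let $A^{11}$ and $B^{11}$ be the blocks of $A^{-1}$ and $B^{-1}$ in the position of $W$, and $A^{12}$ the block of $A^{-1}$ in the position of $A_{12}$.

These blocks describe a regression. Partition $W_i$ into its calibration part $v$ and its outcome part $y$, and put $\gamma_i=W_{i,vv}^{-1}W_{i,vy}$. Define
\[
c_1=(-\gamma_1^\top,1,\ 0^\top,0)^\top,\qquad c_0=(0^\top,0,\ -\gamma_0^\top,1)^\top,\qquad c=c_1-c_0 .
\]
The residual variances are $\sigma_i^2=c_i^\top Wc_i$ and $\sigma^2=c^\top Wc=\sigma_1^2+\sigma_0^2$.

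\begin{lemma}\label{alg}
The matrices $W_{i,vv}$ are nonsingular and $\sigma^2>0$. Moreover, $A^{12}=(c_1,\,c)$ and $B^{11}-A^{11}=cc^\top/\sigma^2$.
\end{lemma}

The next result contains Theorems 2 and 5 of HWZ.

\begin{theorem}\label{point}
For both procedures, the estimators exist with probability tending to one, and
\[
\sqrt n\begin{pmatrix}\hat\mu_1-\mu_1^0\\ \hat\theta-\theta^0\end{pmatrix}
=\begin{pmatrix}c_1^\top U_n\\ c^\top U_n\end{pmatrix}+o_p(1)\dto N\bigl(0,[A^{12}]^\top\Omega A^{12}\bigr).
\]
\end{theorem}

\subsection{SEL Ratio Confidence Intervals}

The main result contains Theorems 3 and 6 of HWZ.

\begin{theorem}\label{main}
Let $\theta_n=\theta^0+O_p(n^{-1/2})$. For both procedures, $r(\theta_n)$ is finite with probability tending to one, and
\begin{equation}\label{wald}
-2r(\theta_n)=n(\hat\theta-\theta_n)^2/\sigma^2+o_p(1).
\end{equation}
In particular, $-2r(\theta^0)\dto\delta\chi_1^2$, where $\delta=c^\top\Omega c/\sigma^2$. The eigenvalues of $\Omega^{1/2}(B^{11}-A^{11})\Omega^{1/2}$ are $\delta,0,\dots,0$.
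\end{theorem}

Thus the non-zero eigenvalue in the statement of HWZ is $\delta$, and $-2r(\theta^0)/\delta\dto\chi^2_1$. Given a consistent estimator $\hat\delta$ of $\delta>0$, a confidence set is obtained by comparing $-2r(\theta)/\hat\delta$ with a $\chi^2_1$ quantile. The two theorems are proved in Sections 5.4 and 5.5.

\section{Conclusions and Additional Remarks}

To first order, both SEL ratios are Wald statistics standardized by the residual variance $\sigma^2$. The constant $\delta$ is the asymptotic variance of $\sqrt n(\hat\theta-\theta^0)$ divided by $\sigma^2$. The logistic model is used only to prove Lemma \ref{mom}, so the theorems hold for any fitted propensity scores and outcome models for which the conclusions of that lemma hold and $A$ and $B$ are nonsingular. Consistency of the point estimators under a misspecified propensity score model, which HWZ also discuss, is a separate question and is not treated here.

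The proof of Lemma \ref{mom} gives all coordinates of the influence vector in the single formula (\ref{infl}). For SEL1 it agrees with equation (4) of HWZ except in the fourth coordinate, where, in their notation, the term $(T_j-\tau_j^0)(L-H)D^{-1}\tilde x_j$ should carry a plus sign. Indeed, the corresponding row of $\E(w_{0j}f_{0j}s_j^\top)$ in (\ref{infl}) is $L-H$, and $D=-\cI$. The sign matters for the plug-in estimator of $\Omega$. It does not affect their theorems, in which $\Omega$ is defined as the asymptotic covariance of $U_n$.

\section{Appendix}

\subsection{Regularity Conditions}

Let $\beta_i^*$ be the probability limit of $\hat\beta_i$. Let $s_j=(T_j-\tau_j)\tilde x_j$ be the logistic score and $\cI=\E(s_js_j^\top)$.
\begin{itemize}
\item[{\bf C1}] $Y_{ij}$, $x_j$ and $m_i(x_j;\beta_i^*)$ have finite second moments.
\item[{\bf C2}] On a neighbourhood of $\beta_i^*$, $m_i(x;\cdot)$ is continuously differentiable with gradient bounded in norm by $K(x)$, where $\E\{K(x_j)\}<\infty$.
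\item[{\bf C3}] $\tau_j$ is bounded away from $0$ and $1$.
\item[{\bf C4}] $\hat\beta_i-\beta_i^*=O_p(n^{-1/2})$, and $\cI$, $A$ and $B$ are nonsingular.
\end{itemize}
Conditions C1--C3 are R2--R4 and R6 of HWZ, with the bound in R4 read as a dominating function on the neighbourhood. Condition C4 records what they use implicitly: the rate underlies their expansion in $\hat\beta_i$, and the three inverses occur in their formulas. Their R1 follows from C3, and their condition R5 on second derivatives is not needed.

Besides the law of large numbers and the central limit theorem, we use two standard facts. First, identically distributed variables with a finite $k$th moment have maximum absolute value $o_p(n^{1/k})$. Second, in a correctly specified logistic regression with $\E\|x_j\|^2<\infty$ and $\cI$ nonsingular,
\begin{equation}\label{mle}
\sqrt n(\hat\alpha-\alpha^0)=\cI^{-1}n^{-1/2}\sum_js_j+o_p(1);
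\end{equation}
see Hjort and Pollard (1993), or van der Vaart (1998, Theorem 5.23) with consistency supplied by concavity.

\subsection{Proofs of Lemmas \ref{scale} and \ref{ineq}}

\begin{proof}[Proof of Lemma \ref{scale}]
Write $1+h_j=a_in_iq_j$ for $j\in\bs_i$, where $a_i>0$ and $\sum_{\bs_i}q_j=1$. Then
\[
\Phi(h)=-2\ell(q)-2\sum_in_i\log n_i+2\sum_in_i(a_i-1-\log a_i).
\]
We have $h\in\cH$ exactly when $q$ satisfies (\ref{cal}), and $\mu_i[h]=\mu_i(q)$. The $a_i$ are thus unconstrained, and the last sum has minimum zero at $a_1=a_0=1$. The minima are attained because the constraints are continuous and the sublevel sets of $\Phi$ are compact subsets of $(-1,\infty)^n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ineq}]
Part (a) follows from the power series of $\log(1+t)$ for $|t|\le1/2$. For (b), put $k_j=(1+h_j)(1-u_j)>0$. Then
\[
\Phi(h)+\Phi(-u)-2h^\top u=2\sum_j(k_j-1-\log k_j)\ge0 .
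\]
For (c) with $h\ne0$, take $u=h/(2\|h\|)$ in (b), and note that $\Phi(-u)\le1/2$ by (a).
\end{proof}

\subsection{Proofs of Lemmas \ref{mom} and \ref{alg}}

\begin{proof}[Proof of Lemma \ref{mom}]
(a) Put $\Delta_j=\tilde x_j^\top(\hat\alpha-\alpha^0)$. By C1 and (\ref{mle}), $\max_j|\Delta_j|=o_p(1)$ and $\sum_j\Delta_j^2=O_p(1)$. The logistic form gives $\hat w_{1j}=w_{1j}\{\tau_j+(1-\tau_j)\exp(-\Delta_j)\}$ and $\hat w_{0j}=w_{0j}\{1-\tau_j+\tau_j\exp(\Delta_j)\}$. Hence, when $|\Delta_j|\le1$,
\begin{equation}\label{wexp}
\hat w_{ij}=w_{ij}\{1-(T_j-\tau_j)\Delta_j+\rho_j\},\qquad|\rho_j|\le\Delta_j^2 .
\end{equation}
The $w_{ij}$ are bounded by C3, so $\max_j|\hat w_{ij}-w_{ij}|=o_p(1)$. Since $\E(w_{ij}\mid x_j,Y_{ij})=1$ by A1 and A2, part (a) follows.

(b) Fix $i$. Let $z_{ij}$ be $\hat z_{ij}$ with $\hat\zeta=(\hat\alpha,\hat\beta_i)$ replaced by $\zeta^*=(\alpha^0,\beta_i^*)$. Put $d_j=\hat z_{ij}-z_{ij}$, $v_{ij}=z_{ij}-\E(z_{ij})$ and $f_{ij}=(v_{ij}^\top,Y_{ij}-\mu_i^0)^\top$. With bars denoting averages over all $n$ subjects,
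\begin{equation}\label{split}
g_{ij}=\hat w_{ij}f_{ij}+\hat w_{ij}\begin{pmatrix}d_j-\bar d-\bar v_i\\0\end{pmatrix}.
\end{equation}
By C2, $\|d_j\|\le\{K(x_j)+\|\tilde x_j\|\}\|\hat\zeta-\zeta^*\|$ for all $j$, with probability tending to one. Thus $\sum_j\|d_j\|=O_p(n^{1/2})$ and $\max_j\|d_j\|=o_p(n^{1/2})$, so that $\sum_j\|d_j\|^2=o_p(n)$. Also $\bar d+\bar v_i=O_p(n^{-1/2})$. Therefore $\sum_j\|g_{ij}-w_{ij}f_{ij}\|^2=o_p(n)$. The $w_{ij}f_{ij}$ are independent, identically distributed and square integrable, and $\hat w_{1j}\hat w_{0j}=0$. Part (b) follows, with $W_i=\E(w_{ij}^2f_{ij}f_{ij}^\top)$.

(c) Let $\dot z_j$ be the Jacobian of $z_{ij}$ with respect to $\zeta$ at $\zeta^*$. By C2 and dominated convergence, the expected oscillation of the Jacobian over a ball around $\zeta^*$ tends to zero with the radius. Hence $\sum_j\|d_j-\dot z_j(\hat\zeta-\zeta^*)\|=o_p(n^{1/2})$. Since $\E\{(w_{ij}-1)\dot z_j\}=0$, the law of large numbers gives $\sum_j(w_{ij}-1)d_j=o_p(n^{1/2})$. Combined with the bounds above, this yields
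\[
n^{-1/2}\sum_j\hat w_{ij}(d_j-\bar d-\bar v_i)=-\sqrt n\,\bar v_i+o_p(1).
\]
In the first term of (\ref{split}), substitute (\ref{wexp}), and use $(T_j-\tau_j)\Delta_j=s_j^\top(\hat\alpha-\alpha^0)$ and (\ref{mle}). The terms $\rho_j$ contribute at most a constant times $n^{-1/2}\max_j\|f_{ij}\|\sum_j\Delta_j^2=o_p(1)$. So $n^{-1/2}\sum_jg_{ij}=n^{-1/2}\sum_jb_{ij}+o_p(1)$, where
\begin{equation}\label{infl}
b_{ij}=w_{ij}f_{ij}-\begin{pmatrix}v_{ij}\\0\end{pmatrix}-\E(w_{ij}f_{ij}s_j^\top)\,\cI^{-1}s_j .
\end{equation}
These vectors have mean zero and finite variance. The central limit theorem gives (c), with $\Omega$ the covariance matrix of $(b_{1j}^\top,b_{0j}^\top)^\top$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{alg}]
Since $W$ is positive semidefinite, a null vector of $W_{i,vv}$, padded with zeros, would be a null vector of $A$. So $\gamma_i$ is well defined, and $W_i(-\gamma_i^\top,1)^\top=\sigma_i^2\Gamma$. Multiplication by $A$ now verifies that the last two columns of $A^{-1}$ are
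\[
(c_1^\top,-\sigma_1^2,-\sigma_1^2)^\top\quad\text{and}\quad(c^\top,-\sigma_1^2,-\sigma^2)^\top .
\]
Thus $A^{12}=(c_1,c)$, and $-\sigma^2=\det B/\det A\ne0$ by Cramer's rule. Finally, $B^{-1}$ is the Schur complement of the last diagonal entry in $A^{-1}$. Its leading block is $B^{11}=A^{11}+cc^\top/\sigma^2$.
\end{proof}

\subsection{Proof of Theorem \ref{point}}

Call a random scalar or vector {\em bounded} if its Euclidean norm is $O_p(1)$. Statements of existence and feasibility are meant with probability tending to one. The remainders below are controlled by $\|h\|$ and $|t|$ alone, so the choice among several minimizers or roots is immaterial.

\begin{proof}
Let $G$ be the matrix with rows $n^{-1/2}g_j^\top$, so that $G^\top\one=U_n$ and $G^\top G=W_n$. Let $y_1,y_0$ be its two outcome columns and $C$ the matrix of its other columns. Then
\[
\cH=\{h\in(-1,\infty)^n:C^\top(\one+h)=0\},
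\]
and $C^\top C$ has a nonsingular limit. The least squares residual of $y_i$ on $C$ is $e_i=G\hat c_i$, where $\hat c_i$ is computed from $W_n$ as $c_i$ is from $W$. Hence $\hat c_i\pto c_i$. Put
\[
e=e_1-e_0,\qquad h^\circ=-C(C^\top C)^{-1}C^\top\one,\qquad R=\|h^\circ\|^2,\qquad u(t)=h^\circ+te .
\]
Then $e^\top h^\circ=0$, $\|e\|^2\pto\sigma^2$, $R=O_p(1)$, and $C^\top\{\one+u(t)\}=0$ for every $t$.

\medskip\noindent{\em (1) The value of $\Phi$ on the line.}
If $t$ is bounded, then $u(t)=Ga$ for a bounded vector $a$. By Lemma \ref{mom}(b), $\|u(t)\|_\infty=o_p(1)$. So $u(t)\in\cH$, and Lemma \ref{ineq}(a) gives
\begin{equation}\label{on}
\Phi\{\pm u(t)\}=R+t^2\sigma^2+o_p(1).
\end{equation}

\noindent{\em (2) A lower bound off the line.}
Let $h\in\cH$ be bounded. Since $h-h^\circ$ is orthogonal to the columns of $C$, we have $h^\top u(t)=R+t\,e^\top h$. Apply Lemma \ref{ineq}(b) to $u(t)$ with $t=e^\top h/\sigma^2$, and use (\ref{on}):
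\begin{equation}\label{off}
\Phi(h)\ge R+(e^\top h)^2/\sigma^2+o_p(1).
\end{equation}
The same calculation proves (\ref{off}) with $e_1$ in place of $e$, because $\|e_1\|^2\pto\sigma_1^2\le\sigma^2$.

\medskip\noindent{\em (3) The means.}
Let $h\in\cH$ be bounded. As $y_i-e_i$ lies in the column space of $C$,
\begin{equation}\label{lin}
\sqrt n(\mu_i[h]-\mu_i^0)=\frac{e_i^\top(\one+h)}{n^{-1}\sum_j\hat w_{ij}(1+h_j)}=c_i^\top U_n+e_i^\top h+o_p(1).
\end{equation}
The last step uses $e_i^\top\one=\hat c_i^\top U_n$. The denominator is $1+o_p(1)$ by Lemma \ref{mom}(a) and $n^{-1}\sum_j|h_j|\le n^{-1/2}\|h\|$.

\medskip\noindent{\em (4) The global minimizer.}
Since $u(0)\in\cH$, the minimizer $\hat h$ exists and $\Phi(\hat h)\le R+o_p(1)$. It is bounded by Lemma \ref{ineq}(c). Comparison with (\ref{off}) gives
\begin{equation}\label{glob}
\Phi(\hat h)=R+o_p(1),\qquad e^\top\hat h=o_p(1),\qquad e_1^\top\hat h=o_p(1).
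\end{equation}
The expansion in the theorem follows from (\ref{lin}) at $h=\hat h$. The normal limit follows from Lemmas \ref{mom}(c) and \ref{alg}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Put $\xi=\sqrt n(\theta_n-\hat\theta)$, which is bounded by Theorem \ref{point}. By (\ref{lin}) and Theorem \ref{point}, every bounded $h\in\cH$ satisfies
\begin{equation}\label{cross}
\sqrt n(\theta[h]-\theta_n)=e^\top h-\xi+o_p(1).
\end{equation}
At $h=u(t)$ the right side is $t\sigma^2-\xi+o_p(1)$, which has opposite signs at $t=\xi/\sigma^2\pm1$. The set $\cH$ is convex and $\theta[\cdot]$ is continuous on it, so $\theta[u(t_n)]=\theta_n$ for some $t_n$ between these two values. By (\ref{cross}), $t_n=\xi/\sigma^2+o_p(1)$.

Hence $\Phi$ has a minimizer $\tilde h$ on $\{h\in\cH:\theta[h]=\theta_n\}$, and (\ref{on}) gives
\[
\Phi(\tilde h)\le\Phi\{u(t_n)\}=R+\xi^2/\sigma^2+o_p(1).
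\]
By Lemma \ref{ineq}(c), $\tilde h$ is bounded. Then $e^\top\tilde h=\xi+o_p(1)$ by (\ref{cross}), and (\ref{off}) gives
\[
\Phi(\tilde h)\ge R+\xi^2/\sigma^2+o_p(1).
\]
By Lemma \ref{scale} and (\ref{glob}), $-2r(\theta_n)=\Phi(\tilde h)-\Phi(\hat h)=\xi^2/\sigma^2+o_p(1)$, which is (\ref{wald}).

For $\theta_n=\theta^0$, Theorem \ref{point} gives $\xi\dto N(0,c^\top\Omega c)$, so $-2r(\theta^0)\dto\delta\chi_1^2$. By Lemma \ref{alg}, $\Omega^{1/2}(B^{11}-A^{11})\Omega^{1/2}=(\Omega^{1/2}c)(\Omega^{1/2}c)^\top/\sigma^2$, a symmetric matrix of rank at most one with trace $\delta$.
\end{proof}

\section*{\normalsize REFERENCES}

{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Baker, S. G. (1994). The multinomial-Poisson transformation. {\em The Statistician} 43, 495--504.
\item Deville, J.-C. and C.-E. S\"arndal (1992). Calibration estimators in survey sampling. {\em Journal of the American Statistical Association} 87, 376--382.
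\item Duchi, J. C., P. W. Glynn, and H. Namkoong (2021). Statistics of robust optimization: A generalized empirical likelihood approach. {\em Mathematics of Operations Research} 46, 946--969.
\item Han, P. and L. Wang (2013). Estimation with missing data: Beyond double robustness. {\em Biometrika} 100, 417--430.
\item Hjort, N. L., I. W. McKeague, and I. Van Keilegom (2009). Extending the scope of empirical likelihood. {\em The Annals of Statistics} 37, 1079--1111.
\item Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Research report, University of Oslo and Yale University.
\item Huang, J., C. Wu, and L. Zeng (2024a). Sample empirical likelihood methods for causal inference. arXiv:2403.16283.
\item Huang, J., C. Wu, and L. Zeng (2024b). Pseudo-empirical likelihood methods for causal inference. arXiv:2401.06919.
\item Lam, H. and E. Zhou (2017). The empirical likelihood approach to quantifying uncertainty in sample average approximation. {\em Operations Research Letters} 45, 301--307.
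\item Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. {\em Biometrika} 75, 237--249.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions. {\em The Annals of Statistics} 18, 90--120.
\item Owen, A. B. (1991). Empirical likelihood for linear models. {\em The Annals of Statistics} 19, 1725--1747.
\item Qin, J. and J. Lawless (1994). Empirical likelihood and general estimating equations. {\em The Annals of Statistics} 22, 300--325.
\item Rosenbaum, P. R. and D. B. Rubin (1983). The central role of the propensity score in observational studies for causal effects. {\em Biometrika} 70, 41--55.
\item van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.
\end{list}
}

\end{document}
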